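\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sequential measurements in random order:\\ a length-independent error bound and\\ efficient online shadow tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each measurement in a sequence damages the state on which the later ones act. The non-commutative union bound controls this damage only while the individual error probabilities have a small sum. We show that a polynomial-time receiver can go far past this point when two-outcome projective measurements on $n$ qubits arrive at random, provided that it may reuse coherently the circuits of those already seen. First, suppose that the measurements are independent and identically distributed, with average error probability $\eps$. Then one copy of the state suffices to answer an unending sequence of them, each with error probability $O(\sqrt{n\eps})$. Our main result concerns $M$ arbitrary such measurements arriving in uniformly random order. With $O(\sqrt n\,\eps^{-6}\log^{9/2}(Mn/\eps))$ copies, and in time polynomial in $M$, $n$ and $1/\eps$, the receiver estimates each acceptance probability before the next measurement arrives. With probability at least $9/10$, all the estimates are within $\eps$ of the truth. Published online procedures, which allow any order, use either about $\sqrt M$ copies or time exponential in $n$. Both results come from measuring while conserving the energy of a Hamiltonian assembled from earlier answers.

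\medskip\noindent\textbf{Keywords:} sequential measurement, non-commutative union bound, protective measurement, online shadow tomography
\end{abstract}

\section{Introduction}

A receiver who holds a quantum state often has many questions to ask of it. In sequential decoding \cite{GLM12}, it asks of each codeword in turn whether that codeword was sent. Sen's non-commutative union bound \cite{Sen11}, later sharpened by Gao \cite{Gao15}, shows that all the answers are likely to be right if the individual error probabilities have a small sum. Wilde \cite{Wilde13} carried this analysis over to general measurements and to one-shot coding. He also asked for two properties together: a small disturbance, and an implementation that is efficient whenever the individual measurements are. He obtained both, again for a small sum of error probabilities, by running the sequence forward and then backward.

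For a receiver that just performs the measurements, the restriction on the sum is real. Take a qubit in the state $\ket0$. At each step, test it for $\cos\phi\ket0\pm\sin\phi\ket1$ with a random sign. Each test alone fails with probability $\eps=\sin^2\phi$. In sequence, however, consecutive outcomes differ with probability $\frac12\sin^22\phi$, so after many multiples of $1/\eps$ steps the outcome is nearly a fair coin.

The same obstacle is central to shadow tomography \cite{Aar18}. Here the receiver holds copies of an unknown $n$-qubit state and must estimate the acceptance probabilities of $M$ measurements to accuracy $\eps$. In the \emph{online} version, it must give each estimate before it sees the next measurement. A number of copies polylogarithmic in $M$ suffices \cite{AR19,BO21}, and Chen, O'Donnell, Pelecanos and Wright \cite{COPW26} have reduced it to $O(\sqrt n\,\eps^{-3}\log M)$. These procedures work with a classical description of a $2^n$-dimensional state. The published online procedures that run in polynomial time use about $\sqrt M$ copies \cite{Sinha25,COPW26}. When the whole list is known in advance, more is possible: there are dimension-free polylogarithmic bounds on the number of copies \cite{JHL26,GPSTW26}, and there is a recent polynomial-time procedure \cite{OneMany26}.

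One should expect an efficient online procedure to need some assumption on how the questions are chosen. If one-way functions exist, an efficient classical algorithm with $N$ samples cannot answer more than $O(N^2)$ adaptively chosen queries \cite{SU15}. We assume that the questions arrive at random. The classical problem is then trivial, so all the difficulty that remains comes from disturbance. This leads to two questions:

\begin{enumerate}
\item Can an efficient receiver keep answering from one copy of a state, long after the error probabilities have summed to more than one?

\item Can online shadow tomography in random order be done in polynomial time with a number of copies polylogarithmic in $M$?
\end{enumerate}

We answer both for a receiver that may reuse the circuits of the measurements it has already seen:

\begin{enumerate}
\item Suppose that the measurements are drawn independently from an unknown distribution and have average error probability $\eps$. Then every answer in an unending sequence can be given with error probability $O(\sqrt{n\eps})$ (Theorem~\ref{thm:single}). The number of qubits thus takes the place of the length of the sequence.

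\item Suppose that $M$ arbitrary measurements arrive in uniformly random order. Then online shadow tomography can be done in polynomial time with $\sqrt n\,\mathrm{poly}(\log(Mn),1/\eps)$ copies (Theorem~\ref{thm:main}). In this setting, the dependence on $M$ is exponentially better than in the published efficient online procedures. The dependence on $n$ matches that of \cite{COPW26} up to a logarithm.
\end{enumerate}

Both results rest on the following scheme:

\begin{enumerate}
\item Learn the right answers to the measurements seen so far.

\item Form a Hamiltonian that counts how many of these answers a state contradicts.

\item Perform each new measurement slowly, with this Hamiltonian switched on.
\end{enumerate}

The state may end up nearly orthogonal to the original, but its energy stays low. Since the earlier measurements are a random sample, \emph{every} state of low energy answers most of the later ones correctly. Finding a state of low energy is hard in general. The receiver never has to find one, because it starts with one.

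The ingredients have precedents. That a state consistent with a random sample of measurements predicts the rest is Aaronson's learning theorem \cite{Aar07}. Measuring slowly under a Hamiltonian is the protective measurement of Aharonov and Vaidman \cite{AV93}. Related methods reuse ground states \cite{FGHLNS10} and thermal states \cite{CG26} of a given Hamiltonian. The idea of preserving a state's success probability instead of the state itself is due to Chiesa, Ma, Spooner and Zhandry \cite{CMSZ21}, in a setting where the answers can be checked. From differential privacy we borrow the pattern of predicting an answer and then verifying it \cite{HR10}, and the DualQuery method \cite{GGHRW14}. Our contribution is to combine these ideas when no Hamiltonian is given, the right answers are unknown, and the measurements arrive online.

We have not been able to remove the dependence on $n$ from either theorem. In particular, the first is informative only when $\eps$ is small compared with $1/n$. We have not optimized the exponents or the running times.

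Section~\ref{sec:review} fixes the model and recalls two standard tools. Section~\ref{sec:protect} analyzes protected measurements, and Section~\ref{sec:single} applies them to a single copy. Section~\ref{sec:compare} develops two subroutines, which Section~\ref{sec:main} uses to prove the main theorem.

\section{Review}\label{sec:review}

\subsection{Tests and their cost}

A \emph{test} is a projector $\Pi$ on $n\geq1$ qubits. When it arrives, the receiver gains access to the unitary $\Pi\otimes\mathsf X+(I-\Pi)\otimes I$, and it keeps this access afterward. Here and below, $\mathsf X,\mathsf Y,\mathsf Z$ are the Pauli operators. Running time counts uses of these unitaries, one- and two-qubit gates, and classical operations.

General two-outcome measurements fit this model through the Naimark extension, as in \cite{Wilde13}. Suppose that each is given by a circuit $U_j$ on the system and a common probe register, followed by the measurement of one qubit. Take $\Pi_j=U_j^\dagger(I\otimes\ket1\bra1)U_j$ and replace the state $\rho$ by $\rho\otimes\ket0\bra0$. Then $n$ counts the qubits of the system and the probe together.

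The \emph{history} of a procedure consists of all classical data generated so far, including the tests that have arrived. The state of a register always means its state conditioned on the history. Our procedures act on separate registers under classical control, so distinct registers remain in a product state given the history.

\subsection{Non-commutative union bound}

\begin{theorem}[Sen \cite{Sen11}, Gao \cite{Gao15}]\label{thm:union}
Let $\psi$ be a unit vector, let $F_1,\ldots,F_k$ be projectors, and let $\psi'=(I-F_k)\cdots(I-F_1)\psi$. Then
\begin{equation}
\|\psi-\psi'\|^2\leq\sum_{i=1}^k\|F_i\psi\|^2,\qquad
1-\|\psi'\|^2\leq4\sum_{i=1}^k\|F_i\psi\|^2 .
\end{equation}
\end{theorem}

The second inequality is Gao's bound. The first follows by induction from the orthogonal decomposition $\psi-(I-F_i)\varphi=F_i\psi+(I-F_i)(\psi-\varphi)$.

\subsection{Sums of random operators}

\begin{lemma}[Ahlswede--Winter \cite{AW02}]\label{lem:AW}
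Let $X_1,\ldots,X_m$ be an adapted sequence of random Hermitian operators on $\nu$ qubits. If the conditional expectation of each $e^{X_l}$ given the past is at most $cI$, then $\E\Tr\{e^{X_1+\cdots+X_m}\}\leq2^\nu c^m$.
\end{lemma}

\begin{proof}
The Golden--Thompson inequality gives $\Tr\{e^{X_1+\cdots+X_m}\}\leq\Tr\{e^{X_1+\cdots+X_{m-1}}e^{X_m}\}$. Take the conditional expectation and iterate.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $(U_1,V_1),\ldots,(U_k,V_k)$ be independent pairs of random operators on $\nu\geq1$ qubits, with $0\leq U_i,V_i\leq I$ and $\E U_i=\E V_i$. Let $\Delta$ be the least non-negative number such that
\begin{equation}
\sum_iU_i\leq2\sum_iV_i+\Delta I .
\end{equation}
Then $\E\Delta\leq11\nu$.
\end{lemma}

\begin{proof}
Put $X_i=(U_i-2V_i)/10$. Then $\E X_i=-\E U_i/10$. Since $(U_i-2V_i)^2\leq2U_i^2+8V_i^2\leq2U_i+8V_i$, we also have $\E X_i^2\leq\E U_i/10$. The inequality $e^x\leq1+x+x^2$ for $|x|\leq1$ now gives $\E e^{X_i}\leq I$. By Lemma~\ref{lem:AW}, $\E e^{\Delta/10}\leq1+2^\nu\leq3^\nu$. Jensen's inequality gives $\E\Delta\leq10\nu\ln3\leq11\nu$.
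\end{proof}

\section{Protected measurements}\label{sec:protect}

Let $H$ be a Hermitian operator and $P$ a projector on a register in the state $\sigma$, and let $\tau,\theta>0$. Append a probe qubit in the state $\ket0$ and apply $e^{-iL}$, where
\begin{equation}
L\equiv\tau H\otimes I+\theta P\otimes\mathsf Y .
\end{equation}
In a \emph{strong protected measurement} of $P$, we take $\theta=\pi/2$ and read the probe in the computational basis, obtaining a bit $y$. In a \emph{weak protected measurement}, we measure $\mathsf X$ on the probe, obtaining $z=\pm1$. The outcomes are governed by the time-averaged state
\begin{equation}
\overline\sigma\equiv\int_0^1e^{-is\tau H}\sigma e^{is\tau H}\,ds .
\end{equation}
This state has the same expected energy as $\sigma$, and it does not depend on $P$.

\begin{lemma}\label{lem:protect}
\begin{enumerate}
\item[(i)] Averaged over its outcome, a protected measurement changes the expectation of $H$ by at most $2\theta/\tau$.
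\item[(ii)] In a strong protected measurement, for each $x\in\{0,1\}$,
\begin{equation}
\Pr[y\neq x]\leq\frac{\pi^2}4\Tr\{(P-xI)^2\,\overline\sigma\}.
\end{equation}
\item[(iii)] In a weak protected measurement, $\left|\E z-2\theta\Tr\{P\overline\sigma\}\right|\leq2\theta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The unitary $e^{-iL}$ conserves the expectation of $L$, and the second term of $L$ has norm at most $\theta$. Measuring the probe leaves the average of $H$ unchanged. This proves (i).

Let $\varphi$ be the tensor product of a purification of $\sigma$ with $\ket0$. For $x\in\{0,1\}$, put $L_x=\tau H\otimes I+x\theta I\otimes\mathsf Y$. The two terms of $L_x$ commute, and $L-L_x=\theta(P-xI)\otimes\mathsf Y$. Duhamel's formula therefore gives
\begin{equation}\label{eq:duhamel}
\|(e^{-isL}-e^{-isL_x})\varphi\|\leq\theta\int_0^s\|(P-xI)e^{-ir\tau H}\varphi\|\,dr .
\end{equation}
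If $\theta=\pi/2$, the probe in $e^{-iL_x}\varphi$ is exactly $\ket x$. So $\Pr[y\neq x]$ is at most the square of the left-hand side of \eqref{eq:duhamel} at $s=1$. The Cauchy--Schwarz inequality gives (ii).

For (iii), note that $i[L,I\otimes\mathsf X]=2\theta P\otimes\mathsf Z$ and that $\mathsf X$ has expectation zero initially. Hence
\begin{equation}
\E z=2\theta\int_0^1\bra\varphi e^{isL}(P\otimes\mathsf Z)e^{-isL}\ket\varphi\,ds .
\end{equation}
By \eqref{eq:duhamel} with $x=0$, replacing $L$ by $L_0$ changes the integrand by at most $2\theta s$. After this replacement, the integral equals $\Tr\{P\overline\sigma\}$.
\end{proof}

\subsection{Performing protected measurements efficiently}\label{sec:efficient}

Every Hamiltonian below is a linear combination of projectors. Each of these, and each $P$, is a test, the complement of a test, or a threshold on the number of copies in a block that pass a test. One can compute the value of such a projector coherently into an ancilla, apply a gate controlled on it, and uncompute it. This implements the exponential of each term of $L$ and returns the workspace to its initial state. The Trotter formula \cite{Lloyd96} then implements $e^{-iL}$ to error $\xi$ in operator norm. The time is polynomial in the number of terms, the size of their coefficients, the size of the block, and $1/\xi$. We analyze the exact operations first and add these errors at the end.

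\section{Sequential measurement of a single copy}\label{sec:single}

If $x$ is the right answer to a test $\Pi$, then $(\Pi-xI)^2$ is the projector onto the wrong answer. The next theorem bounds the error of a sequential procedure independently of the length of the sequence.

\begin{theorem}\label{thm:single}
Let $\rho$ be an $n$-qubit state and let $0<\eps\leq1$. Let $(\Pi_1,x_1),(\Pi_2,x_2),\ldots$ be independent and identically distributed pairs, each consisting of a test and a bit, such that
\begin{equation}
\E\Tr\{(\Pi_t-x_tI)^2\rho\}\leq\eps .
\end{equation}
There is a procedure that is given only $n$, $\eps$, one copy of $\rho$, and the tests as they arrive, with the following property. It outputs a bit $y_t$ before $\Pi_{t+1}$ arrives, and
\begin{equation}
\Pr[y_t\neq x_t]\leq71\sqrt{n\eps}\qquad\text{for every }t\geq1 .
\end{equation}
Step $t$ takes time polynomial in $t$, $n$ and $1/\eps$.
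\end{theorem}

\begin{proof}
Put $\delta=\sqrt{n\eps}$ and $k=\lceil\sqrt{n/\eps}\rceil$. Then $\eps\leq\delta$, $k\eps\leq2\delta$ and $n/k\leq\delta$. The receiver performs the first $k$ tests as ordinary projective measurements and outputs their outcomes $y_1,\ldots,y_k$. It then sets
\begin{equation}
H\equiv\frac1k\sum_{i=1}^k(\Pi_i-y_iI)^2 .
\end{equation}
For $t>k$, it outputs the result of a strong protected measurement of $\Pi_t$ with this $H$ and with $\tau=\pi t^2/\delta$.

Write $F_t=(\Pi_t-x_tI)^2$. Let $\mathcal G$ be the event that the first $k$ outputs are right. By Theorem~\ref{thm:union}, applied to a purification $\psi$ of $\rho$, this event fails with probability at most $4k\eps\leq8\delta$. This settles the steps $t\leq k$.

On $\mathcal G$, the Hamiltonian equals $H_0\equiv\frac1k\sum_{i\leq k}F_i$, and the subnormalized state after step $k$ is $\psi'=(I-F_k)\cdots(I-F_1)\psi$. Since $0\leq H_0\leq I$, Theorem~\ref{thm:union} gives
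\begin{equation}
\E\bra{\psi'}H_0\ket{\psi'}\leq2\,\E\bra\psi H_0\ket\psi+2\,\E\|\psi-\psi'\|^2\leq2\eps+2k\eps\leq6\delta .
\end{equation}
Let $\sigma_t$ be the state just before a step $t>k$. By Lemma~\ref{lem:protect}(i), the protected measurements add at most $\sum_{s\geq2}\delta/s^2\leq\delta$ to the expected energy. Thus
\begin{equation}\label{eq:energy}
\E\left[1_{\mathcal G}\Tr\{H_0\sigma_t\}\right]\leq7\delta .
\end{equation}

Let $F=\E F_t$. Lemma~\ref{lem:sample}, with $U_i=F$ and $V_i=F_i$, gives $F\leq2H_0+(\Delta/k)I$ with $\E\Delta\leq11n$. The pair $(\Pi_t,x_t)$ is independent of everything that precedes step $t$, and $\overline\sigma_t$ does not depend on it. Lemma~\ref{lem:protect}(ii) and \eqref{eq:energy} therefore give
\begin{equation}
\Pr[\mathcal G\text{ and }y_t\neq x_t]\leq\frac{\pi^2}4\,\E\left[1_{\mathcal G}\Tr\{F\overline\sigma_t\}\right]\leq\frac{\pi^2}4\left(14\delta+\frac{11n}k\right)\leq62\delta .
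\end{equation}
The exact procedure thus errs at step $t$ with probability at most $70\delta$. Implementing the unitary of each step $s>k$ to error $\delta/s^2$ adds at most $\delta$.
\end{proof}

\begin{corollary}
Let $x\rightarrow\rho_x$ be a classical-quantum channel with $n$-qubit outputs, let $f_1,\ldots,f_M$ be Boolean functions of its input, and let $0<\eps\leq1$. Suppose that tests $\Pi_1,\ldots,\Pi_M$ satisfy $\frac1M\sum_j\Tr\{(\Pi_j-f_j(x)I)^2\rho_x\}\leq\eps$ for every $x$. Then a decoder running in time polynomial in $M$, $n$ and $1/\eps$ recovers $f_1(x),\ldots,f_M(x)$ from one channel output, with an expected fraction of errors at most $285\sqrt{n\eps}$.
\end{corollary}

\begin{proof}
We may assume that $\delta=\sqrt{n\eps}<1$. Apply Theorem~\ref{thm:single} to $S=\lceil8M\ln(1/\delta)\rceil$ independent uniform indices, and take a majority vote for each index. By the Chernoff bound, a given index occurs fewer than $S/(2M)$ times with probability at most $\delta$. Any other index with a wrong vote accounts for at least $S/(4M)$ wrong outputs. The expected number of wrong outputs is at most $71\delta S$, so the expected number of such indices is at most $284\delta M$.
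\end{proof}

\section{Gentle comparisons}\label{sec:compare}

We now drop the assumption that each test has a nearly certain outcome, and we allow several copies of $\rho$. The first subroutine checks a prediction, at little cost when the prediction is good.

A \emph{comparison} is a pair $(P,c)$, where $P$ is a test or its complement and $c$ is a real number. Its answer is ``high'' or ``low.'' Fix a tolerance $0<\zeta\leq1$. The answer ``high'' is \emph{wrong} if $\Tr\{P\rho\}\leq c-\zeta$, and the answer ``low'' is wrong if $\Tr\{P\rho\}\geq c+\zeta$.

The next lemma is a form of quantum threshold search \cite{AR19,BO21}, with a square-root cost for repetition in the spirit of \cite{COPW26}. We claim no novelty for it, but we prove the version that we need.

\begin{lemma}\label{lem:compare}
Let $K,Q\geq1$ be integers. With $N=O(\sqrt K\,\zeta^{-2}\log(2Q))$ copies of $\rho$, one can answer adaptively chosen comparisons until $Q$ answers have been given or $K$ answers have been ``high.'' With probability at least $99/100$, no answer is wrong. Each answer takes time polynomial in $N$.
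\end{lemma}

\begin{proof}
Put $\lambda=2\zeta^{-1}\ln(200Q)$ and $N=\lceil1000\sqrt K\lambda/\zeta\rceil$. Given $(P,c)$, let $P_i$ denote $P$ acting on copy $i$. Let $A=\frac1N\sum_iP_i$ and $p=\Tr\{P\rho\}$, and define
\begin{equation}
q(a)\equiv\frac1{1+e^{-\lambda(a-c)}},\qquad f_1\equiv\sqrt q,\qquad f_0\equiv\sqrt{1-q}.
\end{equation}
We measure with the Kraus operators $f_1(A)$ for ``high'' and $f_0(A)$ for ``low.'' To do so, compute $A$ coherently, rotate an ancilla, uncompute $A$, and read the ancilla.

For the analysis, purify each copy. Let $\psi_i$ be the projector onto the initial state of the $i$th purified copy, and let $D_i=I-\psi_i$. The operator $D=\sum_iD_i$ counts the disturbed copies. We prove two inequalities:
\begin{align}
f_0(A)Df_0(A)+f_1(A)Df_1(A)&\leq D+\frac{\lambda^2}N\,q(A),\label{eq:damage}\\
(A-pI)^2&\leq\frac4N(D+I).\label{eq:spread}
\end{align}

For \eqref{eq:damage}, fix $i$. The operator $A'=A-P_i/N$ commutes with $P_i$ and $D_i$, and
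\[
f_b(A)=f_b(A')(I-P_i)+f_b(A'+1/N)P_i .
\]
With $\kappa(a)=\sum_bf_b(a)f_b(a+1/N)\leq1$, it follows that
\begin{equation}
\sum_bf_b(A)D_if_b(A)-D_i=-(I-\kappa(A'))\left[P_iD_i(I-P_i)+(I-P_i)D_iP_i\right]\leq I-\kappa(A').
\end{equation}
The last step holds because the bracket has norm at most one and commutes with $A'$. The unit vector $f=(f_0,f_1)$ satisfies $\|f'\|^2=\lambda^2q(1-q)/4$. Moreover, $q$ is increasing, $(\ln q)'\leq\lambda$, and $\lambda\leq N$. Hence
\begin{equation}
1-\kappa(a)=\frac12\|f(a+1/N)-f(a)\|^2\leq\frac{\lambda^2}{8N^2}\,q(a+1/N)\leq\frac{\lambda^2}{N^2}\,q(a).
\end{equation}
Since $A'$ and $A$ commute and $A'\leq A$, we have $q(A')\leq q(A)$. Summing over $i$ gives \eqref{eq:damage}.

For \eqref{eq:spread}, write $N(A-pI)=C+C'$, where
\[
C=\sum_iC_i,\qquad C_i=(P_i-pI)\psi_i,\qquad C'=\sum_i(P_i-pI)D_i .
\]
Since $\psi_i(P_i-pI)\psi_i=0$, we have $C_i^\dagger=C_i^\dagger D_i$. So for a unit vector $\varphi$, both $\|C'\varphi\|$ and $\|C^\dagger\varphi\|$ are at most $\sum_i\|D_i\varphi\|\leq\sqrt{N\bra\varphi D\ket\varphi}$. Also $C^\dagger C=CC^\dagger+\sum_i[C_i^\dagger,C_i]\leq CC^\dagger+NI$. Therefore $\|(C+C')\varphi\|^2\leq4N\bra\varphi(D+I)\ket\varphi$, which is \eqref{eq:spread}.

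Now stop the procedure at its first wrong answer, if it has not already stopped. The expectation of $D$ is initially zero, and the expectation of $q(A)$ at each step is the probability of answering ``high.'' By \eqref{eq:damage}, the final expectation of $D$, averaged over histories, is at most $\lambda^2K/N$.

At each step, at most one of the two answers is wrong. If $b$ is that answer, then $f_b(a)^2\leq e^{-\lambda\zeta/2}$ whenever $|a-p|\leq\zeta/2$. Its probability in a state $\varphi$ therefore satisfies
\begin{equation}
\|f_b(A)\varphi\|^2\leq e^{-\lambda\zeta/2}+\frac4{\zeta^2}\|(A-pI)f_b(A)\varphi\|^2\leq e^{-\lambda\zeta/2}+\frac{16}{\zeta^2N}\bra\varphi f_b(A)(D+I)f_b(A)\ket\varphi .
\end{equation}
Here $f_b(A)\varphi$ is a subnormalized final state of the stopped procedure. Averaging over histories and summing over steps, we bound the probability of a wrong answer by
\[
Qe^{-\lambda\zeta/2}+\frac{16}{\zeta^2N}\left(\frac{\lambda^2K}N+1\right)\leq\frac1{200}+\frac{16}{10^6}+\frac{16}{10^4}<\frac1{100}.\qedhere
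\]
\end{proof}

We will first analyze our procedures with an \emph{ideal comparator}. This is any device that answers all comparisons and is never wrong. When both answers are allowed, its choice may depend on $\rho$, on the history, and on its own private systems.

\subsection{Estimating the tests already seen}

The Hamiltonians in the main theorem need estimates for the earlier tests that are sharper than the estimates being output. Obtaining them is an offline problem, of the kind treated in polynomial time in \cite{OneMany26}. We need a version whose cost is counted in ``high'' answers, and we give a self-contained proof. It follows the DualQuery method \cite{GGHRW14}, with protected measurements in place of that method's optimization step.

\begin{proposition}\label{prop:offline}
Let $M\geq2$, let $\Pi_1,\ldots,\Pi_k$ be given tests with $k\leq M$, and let $1/\gamma$ be a positive integer. Put
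\begin{equation}\label{eq:params}
\eta=\frac\gamma{24},\qquad\Gamma=3M^2,\qquad T=\left\lfloor\frac{\ln\Gamma}{12\eta^2}\right\rfloor,\qquad m=\frac{n+1}{\eta^2},\qquad\zeta=\frac1T .
\end{equation}
Using $T$ copies of $\rho$ and an ideal comparator of tolerance $\zeta$, one can compute numbers $\widehat p_1,\ldots,\widehat p_k$ such that, with probability at least $1-1/M$,
\[
|\widehat p_j-\Tr\{\Pi_j\rho\}|\leq\gamma\qquad\text{for all }j .
\]
The procedure receives $Tm$ ``high'' answers and makes at most $3\Gamma^2Tm$ comparisons in expectation. Its other quantum operations are polynomially many protected measurements, with parameters polynomial in $M$, $n$ and $1/\gamma$.
\end{proposition}

\begin{proof}
List the tests and their complements as $B_1,\ldots,B_{2k}$, with $B_j=\Pi_j$ for $j\leq k$, and let $b_a=\Tr\{B_a\rho\}$. A \emph{table} is a vector $g\in[0,1]^{2k}$ whose entries for a test and its complement sum to one. Let $g^{(0)}$ be the table with all entries $1/2$. Round $s=1,\ldots,T$ produces a table $g^{(s)}$, and the output is the average of $g^{(0)},\ldots,g^{(T)}$. Define
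\begin{equation}
w_a^{(s)}\equiv\exp\Big(\eta\sum_{r=0}^{s-1}\big(b_a-g_a^{(r)}\big)\Big),\qquad W_s\equiv\sum_aw_a^{(s)} .
\end{equation}
The receiver does not know these weights. Fix a round $s$ and condition on the history before it. Write $w_a=w_a^{(s)}$, $\mu_a=w_a/W_s$ and $G^*=\sum_a\mu_aB_a$.

The round begins by sampling from a distribution close to $\mu$. In one trial, the receiver draws a uniform index $a$ and a uniform $u\in(0,1]$. It makes the comparison $(B_a,c)$ with
\begin{equation}
c=\frac1s\Big(\sum_{r=0}^{s-1}g_a^{(r)}+\frac{\ln(u\Gamma^2)}\eta\Big),\qquad\text{so that}\qquad b_a-c=\frac1{\eta s}\ln\frac{w_a}{u\Gamma^2}.
\end{equation}
It accepts $a$ if the answer is ``high.'' Since $1/s\geq\zeta$, the trial must accept if $u\Gamma^2\leq e^{-\eta}w_a$, and it must reject if $u\Gamma^2\geq e^\eta w_a$. The receiver repeats until it has accepted $m$ indices $a_1,\ldots,a_m$, and it sets $G=\frac1m\sum_lB_{a_l}$.

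The weights of a test and its complement have product one, so at least half of the weights are at least one. Every trial thus accepts with probability at least $e^{-\eta}/(2\Gamma^2)\geq1/(3\Gamma^2)$. This proves the claims about the number of comparisons.

Suppose that $W_s\leq\Gamma^2$. Given any history, the probability that a trial draws and accepts $a$ is within a factor $e^{\pm\eta}$ of $w_a/(2k\Gamma^2)$. So the next accepted index equals $a$ with conditional probability at least $e^{-2\eta}\mu_a$. Because $0\leq B_a\leq I$, the conditional mean of $B_{a_l}$ is within $1-e^{-2\eta}\leq2\eta$ of $G^*$ in norm.

Let $X_l$ be $B_{a_l}$ minus this conditional mean. Then $\|X_l\|\leq1$, and the conditional means of $e^{\pm\eta X_l}$ are at most $(1+\eta^2)I$. Lemma~\ref{lem:AW} gives $\E\exp(\eta\|\sum_lX_l\|)\leq2^{n+1}e^{\eta^2m}$. By Jensen's inequality, $\E\|\frac1m\sum_lX_l\|\leq2\eta$. Hence
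\begin{equation}\label{eq:G}
\E\|G-G^*\|\leq4\eta .
\end{equation}

Next the receiver takes one fresh copy of $\rho$. On it, it performs $R=k/\eta^4$ weak protected measurements with $H=G$, $\theta=\eta$ and $\tau=2R$. The $i$th of these measures $\Pi_{j_i}$ for a fresh uniform index $j_i\leq k$, and its outcome is $z_i$. The entry $g_j^{(s)}$ is the point of $[0,1]$ nearest to
\begin{equation}\label{eq:estimator}
\frac1R\sum_{i=1}^R\frac k{2\eta}\,1[j_i=j]\,z_i .
\end{equation}

Let $\sigma_i$ be the state before the $i$th measurement, and let $\omega=\frac1R\sum_i\overline\sigma_i$. By Lemma~\ref{lem:protect}(i),
\begin{equation}\label{eq:conserve}
\E\Tr\{G(\rho-\omega)\}\leq R\cdot\frac{2\theta}\tau=\eta .
\end{equation}
By Lemma~\ref{lem:protect}(iii), the $i$th summand in \eqref{eq:estimator} has conditional mean within $\eta$ of $\Tr\{\Pi_j\overline\sigma_i\}$. Its second moment is $k/(4\eta^2)$. The deviations of the summands from their conditional means are uncorrelated, so their average has standard deviation at most $\sqrt{k/(4\eta^2R)}\leq\eta$. Moving to the nearest point of $[0,1]$ cannot increase the error. For every $a$, therefore,
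\begin{equation}\label{eq:table}
\E\big|g_a^{(s)}-\Tr\{B_a\omega\}\big|\leq2\eta .
\end{equation}

Combining \eqref{eq:G}, \eqref{eq:conserve} and \eqref{eq:table}, we find
\begin{equation}
\E\sum_a\mu_a\big(b_a-g_a^{(s)}\big)\leq\E\Tr\{G^*(\rho-\omega)\}+2\eta\leq\eta+8\eta+2\eta=11\eta .
\end{equation}
Using $e^x\leq1+x+x^2$, we conclude that the conditional mean of $W_{s+1}$ is at most $e^{12\eta^2}W_s$ whenever $W_s\leq\Gamma^2$.

Stop the sequence $W_1,\ldots,W_{T+1}$ when it first exceeds $\Gamma^2$. Since $W_1\leq3k$, the stopped value has mean at most $3ke^{12\eta^2T}\leq3k\Gamma$. By Markov's inequality, it exceeds $\Gamma^2$ with probability at most $3k/\Gamma\leq1/M$. Otherwise $w_a^{(T+1)}\leq\Gamma^2$ for every $a$, and so
\begin{equation}
b_a-\frac1{T+1}\sum_{r=0}^Tg_a^{(r)}\leq\frac{2\ln\Gamma}{\eta(T+1)}\leq24\eta=\gamma .
\end{equation}
Applying this to each test and to its complement completes the proof.
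\end{proof}

\section{Online shadow tomography in random order}\label{sec:main}

We can now prove the main result. Protected blocks of copies predict each answer, and a comparator checks the prediction. Only a bad prediction causes a ``high'' answer to this check, and the random order makes bad predictions rare.

\begin{theorem}\label{thm:main}
Let $M\geq2$, $n\geq1$ and $0<\eps\leq1$. There is a procedure, given these three numbers, that uses
\begin{equation}\label{eq:copies}
O\!\left(\frac{\sqrt n}{\eps^6}\,\log^{7/2}(M)\,\log\frac{Mn}\eps\right)
\end{equation}
copies of an unknown $n$-qubit state $\rho$, runs in time polynomial in $M$, $n$ and $1/\eps$, and has the following property. Let $\Pi_1,\ldots,\Pi_M$ be a uniformly random ordering of any fixed list of tests, not known in advance. The procedure outputs a number $y_t$ before $\Pi_{t+1}$ arrives. With probability at least $9/10$ over the ordering and the procedure's own randomness and measurement outcomes,
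\begin{equation}
|y_t-\Tr\{\Pi_t\rho\}|\leq\eps\qquad\text{for all }t=1,\ldots,M .
\end{equation}
\end{theorem}

\begin{proof}
Write $p_t=\Tr\{\Pi_t\rho\}$. Put
\[
\gamma=1/\lceil6/\eps\rceil,\qquad\mathcal V=\{\gamma,2\gamma,\ldots,1\},\qquad N_0=\lceil\gamma^{-2}\ln M\rceil ,
\]
and take the remaining parameters from \eqref{eq:params}. Note that $\zeta\leq\gamma$. For $v\in\mathcal V$, let $P_{t,v}$ be the projector, on a block of $N_0$ copies, onto the event that at least $vN_0$ of them pass $\Pi_t$. For now, assume an ideal comparator of tolerance $\zeta$.

\medskip\noindent\emph{The procedure.}
To \emph{scan} a test $\Pi_t$, the receiver makes the comparisons $(\Pi_t,v)$ for $v=1,1-\gamma,\ldots,\gamma$ until an answer is ``high.'' It outputs that $v$, or zero if every answer is ``low.'' The result is within $2\gamma$ of $p_t$, and it costs at most one ``high'' answer.

The receiver scans $\Pi_1$. It divides the remaining tests into epochs. For each power of two $k=1,2,4,\ldots$ less than $M$, one epoch consists of the steps $k<t\leq\min\{2k,M\}$.

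At the start of this epoch, the receiver applies Proposition~\ref{prop:offline} to $\Pi_1,\ldots,\Pi_k$ and obtains $\widehat p_1,\ldots,\widehat p_k$. For each $v\in\mathcal V$, it takes a fresh block of $N_0$ copies and gives it the Hamiltonian
\begin{equation}\label{eq:Hv}
H_v\equiv\sum_{j\leq k:\ \widehat p_j\geq v+2\gamma}(I-P_{j,v})\;+\sum_{j\leq k:\ \widehat p_j\leq v-2\gamma}P_{j,v}.
\end{equation}
It then treats each test $\Pi_t$ of the epoch as follows:
\begin{enumerate}
\item For each $v\in\mathcal V$, perform a strong protected measurement of $P_{t,v}$ on block $v$, with $H=H_v$ and $\tau=\pi M$. Let $y$ be $\gamma$ times the number of outcomes equal to one.

\item Make the comparisons $(\Pi_t,\,y+5\gamma)$ and $(I-\Pi_t,\,1-y+5\gamma)$.

\item If both answers are ``low,'' output $y$. Otherwise, scan $\Pi_t$.
\end{enumerate}
Two ``low'' answers imply $|y-p_t|<6\gamma\leq\eps$. With an ideal comparator, then, every output is accurate. It remains to count the ``high'' answers.

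\medskip\noindent\emph{Counting bad predictions.}
Call $(t,v)$ \emph{clear} if $|p_t-v|\geq3\gamma$. For a clear pair, the right outcome on block $v$ is one if $p_t>v$ and zero if $p_t<v$. Call the other outcome a \emph{mistake}. The corresponding projector is
\begin{equation}
F_{t,v}\equiv\begin{cases}I-P_{t,v}&\text{if }p_t\geq v+3\gamma,\\ P_{t,v}&\text{if }p_t\leq v-3\gamma,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
For fixed $\rho$ and $v$, it depends only on the test $\Pi_t$. If no block makes a mistake at step $t$, then $|y-p_t|\leq4\gamma$, and both comparisons must be answered ``low.'' In any case, a step causes at most three ``high'' answers.

Fix an epoch, containing $k'\leq k$ tests, and fix $v$. Let $\Delta_v$ be the least non-negative number such that
\begin{equation}\label{eq:newold}
\sum_{t=k+1}^{k+k'}F_{t,v}\leq2\sum_{j=1}^kF_{j,v}+\Delta_vI .
\end{equation}
For $i\leq k'$, pair position $i$ with position $k+i$. Condition on the two list entries occupying each pair and on the entries at all other positions. The orders within the pairs are then independent and uniform. So Lemma~\ref{lem:sample} applies with $U_i=F_{k+i,v}$ and $V_i=F_{i,v}$. The terms with $k'<j\leq k$ only enlarge the right-hand side of \eqref{eq:newold}. Hence
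\begin{equation}\label{eq:Delta}
\E\Delta_v\leq11nN_0 .
\end{equation}

Now condition instead on the history up to the computation of the $\widehat p_j$, and on the unordered set of entries in the epoch. This fixes $H_v$ and $\Delta_v$, and it leaves the order within the epoch uniform. Suppose that $|\widehat p_j-p_j|\leq\gamma$ for all $j\leq k$. This has two consequences.

First, for every clear pair $(j,v)$ with $j\leq k$, the projector $F_{j,v}$ appears in \eqref{eq:Hv}. The right-hand side of \eqref{eq:newold} is therefore at most $2H_v+\Delta_vI$.

Second, every term of \eqref{eq:Hv} asks for an empirical frequency at least $\gamma$ away from its mean $p_j$. By Hoeffding's inequality, the fresh block has expected energy at most $ke^{-2N_0\gamma^2}\leq1$. By Lemma~\ref{lem:protect}(i), each step adds at most $1/M$. So the state $\sigma$ of block $v$ before any step of the epoch satisfies $\E\Tr\{H_v\sigma\}\leq2$.

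Consider the step at which $r$ tests of the epoch have yet to arrive. Given the history, the next one is uniform among these $r$, and $\overline\sigma$ does not depend on which it is. By Lemma~\ref{lem:protect}(ii), the conditional probability that block $v$ makes a mistake is at most
\begin{equation}
\frac{\pi^2}{4r}\sum_{t=k+1}^{k+k'}\Tr\{F_{t,v}\overline\sigma\}\leq\frac3r\left(2\Tr\{H_v\sigma\}+\Delta_v\right).
\end{equation}
Summing over $r$, the conditional expected number of mistakes of block $v$ in this epoch is at most $3(1+\ln M)(4+\Delta_v)$.

The estimates $\widehat p_j$ fail to be accurate with probability at most $1/M$. In that case the steps of the epoch cause at most $3M$ ``high'' answers. There are $\lceil\log_2M\rceil$ epochs and $1/\gamma$ blocks in each. By \eqref{eq:Delta}, the expected number of ``high'' answers in the whole run is at most
\begin{equation}
\overline K\equiv1+\lceil\log_2M\rceil\left(Tm+3+\frac9\gamma(1+\ln M)(4+11nN_0)\right)=O\!\left(\frac{n\log^3M}{\eps^4}\right).
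\end{equation}
The expected number of comparisons is at most
\begin{equation}
\overline Q\equiv3\Gamma^2Tm\lceil\log_2M\rceil+M(2+1/\gamma),
\end{equation}
which is polynomial in $M$, $n$ and $1/\eps$.

\medskip\noindent\emph{Replacing the ideal comparator.}
Use the comparator of Lemma~\ref{lem:compare} on a separate block of copies, with $K=\lceil100\overline K\rceil$ and $Q=\lceil100\overline Q\rceil$. Abort if it reaches either limit.

For the analysis, define a second comparator. It gives the same answers as the real one until that one would give a wrong answer or has reached a limit. From then on, it answers ``high'' exactly when $\Tr\{P\rho\}\geq c$. The second comparator is ideal, so the bounds above apply to it. By Markov's inequality, its run reaches one of the two limits with probability at most $2/100$. The real comparator gives a wrong answer with probability at most $1/100$. Outside these events, the two runs coincide and all outputs are accurate.

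\medskip\noindent\emph{Resources.}
The procedure makes at most $Q$ comparisons and polynomially many protected measurements. By Section~\ref{sec:efficient}, each protected measurement can be implemented to inverse-polynomial error in polynomial time. The Kraus operators of a comparison are $\lambda$-Lipschitz in $c$, so inverse-polynomial precision also suffices for the thresholds. We can thus keep the total implementation error below $1/100$, and the success probability is at least $96/100$.

The epochs use $\lceil\log_2M\rceil(T+N_0/\gamma)=O(\eps^{-3}\log^2M)$ copies. The comparator uses $O(\sqrt K\,T^2\log(2Q))$ copies, where $T=O(\eps^{-2}\log M)$. Together these give \eqref{eq:copies}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also holds when the tests are drawn independently from an unknown distribution. To see this, condition on the multiset of tests drawn.
\end{remark}

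\begin{remark}
The random order is used only to count ``high'' answers. If the tests come in any other order, even an adaptive one, the procedure may abort. The probability that it outputs an inaccurate estimate is still at most $2/100$.
\end{remark}

\begin{remark}
All but $O(\eps^{-3}\log^2M)$ of the copies belong to the comparator, and these are treated gently one by one. By \eqref{eq:damage} and symmetry, each of them, averaged over the outcomes, ends the run with infidelity at most $\lambda^2K/N^2\leq10^{-6}\zeta^2$, apart from the implementation error. The number of copies that are used up is therefore independent of $n$. This is a statement about each copy separately, and the joint state of the comparator's copies need not be close to its initial state.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Aar07} S.~Aaronson. The learnability of quantum states. \emph{Proc. R. Soc. A} \textbf{463}, 3089--3114, 2007.

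\bibitem{Aar18} S.~Aaronson. Shadow tomography of quantum states. In \emph{Proc. 50th STOC}, 2018.

\bibitem{AR19} S.~Aaronson and G.~N. Rothblum. Gentle measurement of quantum states and differential privacy. In \emph{Proc. 51st STOC}, 322--333, 2019.

\bibitem{AV93} Y.~Aharonov and L.~Vaidman. Measurement of the Schr\"odinger wave of a single particle. \emph{Phys. Lett. A} \textbf{178}, 38--42, 1993.

\bibitem{AW02} R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inf. Theory} \textbf{48}, 569--579, 2002.

\bibitem{BO21} C.~B\u{a}descu and R.~O'Donnell. Improved quantum data analysis. In \emph{Proc. 53rd STOC}, 2021.

\bibitem{CG26} C.-F. Chen and A.~Gily\'en. Efficient shadow tomography of thermal states. Preprint, 2026.

\bibitem{COPW26} S.~Chen, R.~O'Donnell, A.~Pelecanos and J.~Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.

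\bibitem{CMSZ21} A.~Chiesa, F.~Ma, N.~Spooner and M.~Zhandry. Post-quantum succinct arguments: breaking the quantum rewinding barrier. In \emph{Proc. 62nd FOCS}, 2021.

\bibitem{FGHLNS10} E.~Farhi, D.~Gosset, A.~Hassidim, A.~Lutomirski, D.~Nagaj and P.~Shor. Quantum state restoration and single-copy tomography for ground states of Hamiltonians. \emph{Phys. Rev. Lett.} \textbf{105}, 190503, 2010.

\bibitem{GGHRW14} M.~Gaboardi, E.~J. Gallego Arias, J.~Hsu, A.~Roth and Z.~S. Wu. Dual query: practical private query release for high dimensional data. In \emph{Proc. 31st ICML}, 2014.

\bibitem{Gao15} J.~Gao. Quantum union bounds for sequential projective measurements. \emph{Phys. Rev. A} \textbf{92}, 052331, 2015.

\bibitem{GLM12} V.~Giovannetti, S.~Lloyd and L.~Maccone. Achieving the Holevo bound via sequential measurements. \emph{Phys. Rev. A} \textbf{85}, 012302, 2012.

\bibitem{GPSTW26} S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang and J.~Wright. Pretty good shadow tomography. arXiv:2610.06781, 2026.

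\bibitem{HR10} M.~Hardt and G.~N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{Proc. 51st FOCS}, 2010.

\bibitem{JHL26} F.~G. Jeronimo, Q.~Huang and L.~Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.

\bibitem{Lloyd96} S.~Lloyd. Universal quantum simulators. \emph{Science} \textbf{273}, 1073--1078, 1996.

\bibitem{OneMany26} \emph{The One and the Many: Polynomial-Time Shadow Tomography}. arXiv:2612.32995, 2026.

\bibitem{Sen11} P.~Sen. Achieving the Han--Kobayashi inner bound for the quantum interference channel by sequential decoding. arXiv:1109.0802, 2011.

\bibitem{Sinha25} P.~Sinha. Dimension independent and computationally efficient shadow tomography. In \emph{Proc. 57th STOC}, 2025. arXiv:2411.01420.

\bibitem{SU15} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{Proc. 28th COLT}, 2015.

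\bibitem{Wilde13} M.~M. Wilde. Sequential decoding of a general classical-quantum channel. \emph{Proc. R. Soc. A} \textbf{469}, 20130259, 2013.

\end{thebibliography}

\end{document}
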